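# How tight can robust upper bounds for American put options be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du, Xue, and Liu (2019) bound the price of an American put in an $N$-period market using only a cap $q^2$ on the sum of squared excess log returns, and ask for the optimal bound. We find it exactly, for every strike, when the interest rate $r$ is at least the dividend yield $d$, $q\le 1/2$, and the interest per period is not negligible ($(r-d)\Delta t\ge q^5/8$ suffices). An explicit hedge that ignores the time to maturity is then optimal, and an explicit tree attains its cost. The formula can fail at zero rates, but for all $r\ge d$ the optimum lies between its values at $q$ and at $q+q^3/48+O(q^5)$. For $r\ge d$ and $r>0$, we also find the sharp exponent in $N$ of the stock price below which every model prescribes immediate exercise.

**KEYWORDS** American option pricing, early exercise, quadratic variation, superhedging

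**JEL CLASSIFICATION** C73, D81, G13

## 1 | INTRODUCTION

A model-free bound on an option price can be large for two reasons. The assumptions may allow a model in which the option is expensive, or the hedge behind the bound may be wasteful. Telling these apart requires a hedge and a model with the same price. For American options, Hobson and Neuberger (2017) and Hobson and Norgilas (2019) find such pairs when European prices are given. Lam and Liu (2014) do so when each return lies in a fixed interval.

DeMarzo, Kremer, and Mansour (2006, 2016) instead cap the realized quadratic variation. They bound European prices by regret minimization and characterize the optimal European hedge at zero rates by a backward recursion. Abernethy, Frongillo, and Wibisono (2012) recover the Black–Scholes price in a related game with vanishing jumps. Du, Xue, and Liu (2019) extend the regret bounds to American puts with interest and dividends. They leave open what the optimal bound is, and how to do better out of the money. The later improvements of Xue, Du, and Xu (2023) concern European and Asian options. On the mathematical side, the closest work is that of Stolyarov, Vasyunin, Zatitskiy, and Zlotnikov (2021). They solve extremal problems for martingales with bounded square function, with additive increments, unlimited time, and no discounting.

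In this paper, we address both questions of Du et al. (2019) in their own model. Under condition (3) below, the optimal bound is a maximum over a single deterministic path. The condition covers daily trading with $r-d\ge2\%$ and $q\le0.22$. Interest is essential to this result: we show that the formula fails for a three-period option at zero rates. Outside the condition we obtain two-sided estimates rather than an exact value. For $r\ge d$ and $r>0$ we also quantify two effects of the cost of waiting. It adds a term of order $\sqrt{\Delta t}$ to the exponent of the out-of-the-money bound, and it forces immediate exercise at stock prices below $KN^{-(1-e^{-q})+o(1)}$.

Three ingredients are borrowed. The idea of a price that creeps toward the strike or jumps away from it, and limiting lower bounds of the type in Theorem 7(i), go back to DeMarzo et al. (2006, 2016). Our auxiliary budget (H) is a multiplicative counterpart of the geometry in Stolyarov et al. (2021). Our hedge is a form of portfolio insurance (Black & Perold, 1992).

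Section 2 describes the hedge and the extremal models. Section 3 states and proves the theorems, Section 4 compares them with the earlier bounds, and Section 5 concludes. The two lemmas are proved in the Appendix.

## 2 | THE CUSHION TRADING STRATEGY

There are $N$ periods of length $\Delta t=T/N$, a bond with rate $r\ge0$, and a stock with dividend yield $d\ge0$. The excess log return in period $n$ is $u_n=\ln(S_n/S_{n-1})-(r-d)\Delta t$. Fix $q>0$, and call a path *admissible* if $\sum u_n^2\le q^2$. Thus $q^2$ is the quantity $q^2(\Phi_T)$ of Du et al. (2019).

An investor with wealth $W_n$ who holds the amount $M_n$ in the stock obtains
$$W_{n+1}=e^{r\Delta t}\left[W_n+M_n(e^{u_{n+1}}-1)\right].$$
Let $P_N^*$ be the least initial wealth from which some strategy keeps $W_n\ge(K-S_n)^+$ for $n=0,\dots,N$ on every admissible path. It bounds the American put price in every arbitrage-free model with admissible paths.

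Write $q_n^2=q^2-\sum_{i\le n}u_i^2$ for the unused budget. The *cushion strategy* holds only the bond if $q_n=0$, and otherwise holds
$$M_n=\begin{cases}-\dfrac{W_n}{e^{q_n}-1},& S_ne^{(r-d)\Delta t}\ge K,\\[2ex] -S_ne^{-d\Delta t}+\dfrac{W_n-Ke^{-r\Delta t}+S_ne^{-d\Delta t}}{1-e^{-q_n}},& S_ne^{(r-d)\Delta t}<K.\end{cases}\tag{1}$$
After the largest permitted move away from the strike, this position leaves exactly the exercise value. The rule does not involve the number of remaining periods.

For the lower bound, choose $0\le m\le N$ and numbers $\delta_1,\dots,\delta_m$ with $\sum\delta_i^2\le q^2$. Set
$$j_i=-\operatorname{sgn}(\delta_i)\Big(q^2-\sum_{l<i}\delta_l^2\Big)^{1/2},\qquad p_i=\frac{1-e^{j_i}}{e^{\delta_i}-e^{j_i}},\qquad Y_i=S_0e^{(r-d)i\Delta t+\delta_1+\dots+\delta_i},$$
with $p_i=1$ if $\delta_i=0$. In the associated *path model*, as long as no jump has occurred, $u_i$ equals $\delta_i$ with probability $p_i$ and the jump $j_i$ otherwise. After a jump, or after date $m$, all excess returns vanish. These probabilities are risk neutral and all paths are admissible. Exercising at the jump or at date $m$ shows that $P_N^*\ge B_N(q)$, where
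$$B_N(q)=\max_{m,\delta}\Big\{\sum_{i=1}^m e^{-ri\Delta t}p_1\cdots p_{i-1}(1-p_i)\big(K-Y_ie^{j_i-\delta_i}\big)^++e^{-rm\Delta t}p_1\cdots p_m(K-Y_m)^+\Big\}.\tag{2}$$

## 3 | OPTIMAL BOUNDS FOR AMERICAN OPTIONS

We assume $r\ge d$ everywhere except in Corollary 5. The exact result also requires
$$q\le\frac12,\qquad \Big(\frac{r-d}{q}+\frac{r+d}{2}\Big)\Delta t\ \ge\ \frac{q^4}{8}.\tag{3}$$

It is convenient to halve all logarithms and to measure values in units of $\sqrt{SK}$, where $S$ is the current stock price. Put
$$x=\tfrac12\ln(S/K),\quad \eta=u/2,\quad z=q_n/2,\quad \mu=(r-d)\Delta t/2,\quad \beta=e^{-(r+d)\Delta t/2},$$
and let $x_0$ be the initial value of $x$. The payoff becomes $g(x)=(-2\sinh x)^+$. Affine functions of $S$ become linear combinations of $\cosh$ and $\sinh$, which we call *lines*. A portfolio whose next value is the line $L(\eta)$ costs $\beta L(0)$. We also write
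$$\rho(z)=\mu\coth z-\ln\beta,\qquad \omega(z)=\frac{\coth z}{\sinh^2z},\qquad J(x,z)=\frac{\sinh(z-x)}{\cosh z}.$$

We use two rules for the budget $z_\eta$ left after a move $\eta\in[-z,z]$:
$$\text{(Q)}\quad z_\eta^2=z^2-\eta^2,\qquad\qquad\text{(H)}\quad \cosh z_\eta=\cosh z/\cosh\eta.$$
Rule (Q) is the actual constraint and (H) is auxiliary. For either rule define $F_0=g$, $C_n(x,0)=g(x)$, and
$$\begin{aligned}C_n(x,z)&=\max_{|\eta|\le z}\frac{\sinh z\,F_{n-1}(x+\eta,z_\eta)+\sinh|\eta|\,g(x-z\operatorname{sgn}\eta)}{\sinh(z+|\eta|)},\\ F_n(x,z)&=\max\{g(x),\ \beta C_n(x+\mu,z)\}.\end{aligned}\tag{4}$$
Since $\beta g(x+\mu)\le g(x)$, we have $F_n(x,0)=g(x)$. Unrolling (4) under (Q) gives $B_N(q)=\sqrt{S_0K}\,F_N(x_0,q/2)$.

Recursion (4) considers only those steps in which one outcome exhausts the budget. The key lemma shows that nothing is lost by this restriction.

**Lemma 1** *Let $r\ge d$. Use rule (H), or use rule (Q) with (3) and $z\le q/2$. For $n\ge1$, $z>0$, and $|\eta|\le z$,*
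$$\begin{aligned}F_{n-1}(x+\eta,z_\eta)&\le C_n(x,z)\frac{\sinh(z-\eta)}{\sinh z}&&(x\ge0),\\ F_{n-1}(x+\eta,z_\eta)&\le-2\sinh(x+\eta)+[C_n(x,z)+2\sinh x]\frac{\sinh(z+\eta)}{\sinh z}&&(x\le0).\end{aligned}\tag{5}$$
*Moreover, $F_n(x,z)\le g(x)+\tanh z\,e^{-|x|\coth z}$.*

**Theorem 2** *If $r\ge d$ and (3) holds, then for all $S_0$ and $K$,*
$$P_N^*=B_N(q).$$
*The cushion strategy superhedges the put from this capital, and the put has exactly this price in a maximizing path model.*

**Proof** We show by induction that the normalized wealth at date $n$ is at least $F_{N-n}(x,z)\ge g(x)$. Suppose this holds at date $n<N$. The wealth then equals $\beta c$ for some $c\ge C_{N-n}(x+\mu,z)$.

If $z>0$, strategy (1) turns this wealth into the right side of (5) at the point $x+\mu$, with $c$ in place of $C_{N-n}$. That expression is nondecreasing in $c$, so Lemma 1 gives the claim at date $n+1$. If $z=0$, the bond delivers $c\ge g(x+\mu)$.

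Hence $P_N^*\le B_N(q)$. The price in a maximizing path model lies between $B_N(q)$ and $P_N^*$, so all three agree. □

Without (3), the same formula brackets the optimum. Define $\bar q$ by
$$\cosh(\bar q/2)=e^{q^2/8}.$$
Then $\bar q=q+q^3/48+O(q^5)$. For example, $q=0.5$ gives $\bar q\approx0.5026$.

**Theorem 3** *If $r\ge d$, then $B_N(q)\le P_N^*\le B_N(\bar q)$ for all $q$ and $N$.*

**Proof** Let superscripts indicate the budget rule. The proof of Theorem 2, run under (H), shows that $F_n^H(x,z)$ is the least superhedging capital for $n$-period paths with $\prod\cosh\eta_i\le\cosh z$. In particular, it is nondecreasing in $z$. Since $\cosh\eta\le e^{\eta^2/2}$,
$$P_N^*\le\sqrt{S_0K}\,F_N^H(x_0,\bar q/2).\tag{6}$$
Convexity of $t\mapsto\cosh\sqrt t$ gives $\cosh a\cosh b\ge\cosh\sqrt{a^2+b^2}$. Thus (H) never leaves more budget than (Q), and induction in (4) gives $F_n^H\le F_n^Q$. □

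Some condition such as (3) is necessary for equality.

**Proposition 4** *If $r=d=0$ and $S_0=K$, then $P_3^*>B_3(q)$ for every $q>0$.*

**Proof** Use (Q) with $z=q/2$, and put $e_n(\eta)=F_n(\eta,z_\eta)-J(\eta,z)$. At zero rates (4) gives $F_n(-x,\cdot)=F_n(x,\cdot)+2\sinh x$, so $e_n$ is even. It vanishes at $\pm z$, and
$$F_{n+1}(0,z)=\tanh z+\max_{0\le\eta\le z}\frac{\sinh z}{\sinh(z+\eta)}e_n(\eta).$$
For $\eta\ge0$, convexity of the payoff gives $F_1(\eta,z_\eta)=J(\eta,z_\eta)^+\le J(\eta,z)$. Hence $e_1\le0$ and $e_2(0)=0$. For small $\eta>0$, stepping back to the strike and then jumping gives
$$F_2(\eta,z_\eta)\ge\frac{\sinh z_\eta\,\tanh\sqrt{z^2-2\eta^2}}{\sinh(z_\eta+\eta)}=J(\eta,z)\Big[1+\frac{z-\tanh z}{z\sinh^2z}\eta^2+O(\eta^3)\Big].$$
So for $n=2$ the maximum is positive and is attained at some $\eta\in(0,z)$. Now take a first move of $\pm\eta$, followed by the best two-period path models. Its value is $\tanh z+e_2(\eta)/\cosh\eta$, which exceeds $F_3(0,z)$. □

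The case $d>r$ reduces to zero rates, up to an explicit error. Write $B_N^0(S,K,q)$ for (2) with $r=d=0$, spot $S$, and strike $K$.

**Corollary 5** *If $d>r$ and $K'=(r/d)Ke^{(d-r)T}$, then*
$$B_N^0(S_0e^{-dT},Ke^{-rT},q)\le P_N^*\le B_N^0(S_0e^{-dT},Ke^{-rT},\bar q)+(1-e^{-dT})B_N^0(S_0,K',\bar q).$$

**Proof** Discounted wealth evolves as in a zero-rate market with stock $X_n=S_0e^{u_1+\dots+u_n}$. Exercise at $T$ in a path model gives the lower bound. For $t\le T$,
$$\begin{aligned}Ke^{-rt}-Xe^{-dt}&=Ke^{-rT}-Xe^{-dT}+\int_t^T\big(rKe^{-rs}-dXe^{-ds}\big)\,\mathrm ds\\&\le(Ke^{-rT}-Xe^{-dT})^++(1-e^{-dT})(K'-X)^+.\end{aligned}$$
Superhedge these two puts using Theorem 3. □

We next estimate the optimum in closed form.

**Lemma 6** *Let $r\ge d$.*

*i. Under (H), for $x\ge0$ and $z>0$,*
$$F_n(x,z)\le\tanh z\,\exp\Big(-x\coth z-\tfrac23\sqrt{2\rho(z)\omega(z)x^3}\Big).$$

*ii. Fix $z=q/2$. Let $m<N$ and $y=x_0+(m+1)\mu$. As $m\to\infty$ with $y^2/m\to0$, there are models with admissible paths in which the put is worth at least*
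$$\sqrt{S_0K}\,\beta^{m+1}\Big[g(y)+\tanh z\,\exp\Big(-|y|\coth z-\big(\tfrac29+o(1)\big)\frac{\omega(z)|y|^3}{m}\Big)\Big].$$

With $k=|x_0|$, define
$$U(q)=\sqrt{S_0K}\,\tanh(q/2)\,e^{-k\coth(q/2)},\qquad D(q)=\tfrac23\sqrt{2\rho(q/2)\,\omega(q/2)\,k^3}.$$
When $r>0$ and $k>0$, $D(q)$ is a positive multiple of $\sqrt{\Delta t}$.

**Theorem 7** *Let $r\ge d$. Limits are taken as $N\to\infty$ with the other parameters fixed.*

*i. $P_N^*\le(K-S_0)^++U(\bar q)$, and under (3) one may replace $\bar q$ by $q$. Conversely, $\liminf P_N^*\ge(K-S_0)^++U(q)$.*

*ii. If $S_0>K$ and $r>0$, then*
$$U(q)\,e^{-(1+o(1))D(q)}\le P_N^*\le U(\bar q)\,e^{-D(\bar q)},$$
*and the upper bound holds for every $N$.*

**Proof** The upper bounds follow from (6), Theorem 2, and Lemmas 1 and 6(i). For the lower bound in (i), take $m=\lfloor\sqrt N\rfloor$ in Lemma 6(ii). In case (ii), that lemma gives
$$P_N^*\ge U(q)\exp\Big(-(m+1)\rho-\big(\tfrac29+o(1)\big)\omega y^3/m\Big).$$
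Choose $m\sim\sqrt{2\omega k^3/(9\rho)}$. This is of order $\sqrt N$, so $y\to k$ and the exponent is $-(1+o(1))D(q)$. □

When $P_N^*=K-S_0$, immediate exercise is optimal in every model. The last result locates this region. It requires neither (3) nor the passage to $\bar q$.

**Theorem 8** *Fix $K,T,q,\gamma>0$ and rates $r\ge d$ with $r>0$. Let $S_0=KN^{-\gamma}$. For all large $N$, we have $P_N^*=K-S_0$ if $\gamma>1-e^{-q}$, and $P_N^*>K-S_0$ if $\gamma<1-e^{-q}$.*

**Proof** Let $\gamma<1-e^{-q}$. Take $m=\lceil\ln^3N\rceil$ in Lemma 6(ii), and note that $(1+\coth(q/2))/2=1/(1-e^{-q})$. For some constant $c>0$ and all large $N$,
$$P_N^*\ge K-S_0-O(m/N)+cN^{-\gamma/(1-e^{-q})}>K-S_0.$$

Let $\gamma>1-e^{-q}$. Choose $\alpha$ with $1<\alpha<1/(1-e^{-q})$ and $\alpha\gamma>1$. The function $1+\alpha(e^u-1)$ is positive on $[-q,q]$ and agrees with $e^{\alpha u}$ to first order at zero. It is therefore at least $e^{\alpha u-Au^2}$ on that interval, for some $A>0$. With $X_n$ as in the proof of Corollary 5, keeping the weight $\alpha$ in the stock turns the capital $e^{Aq^2}S_0^\alpha$ into discounted wealth at least $X_n^\alpha$.

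Put $K_1=Ke^{-(r-d)\Delta t}$. At every date $n\ge1$, the discounted payoff is at most
$$e^{-d\Delta t}(K_1-X_n)^+\le e^{-d\Delta t}\left[K_1-X_n+K_1(X_n/K_1)^\alpha\right].$$
Superhedging the right side costs
$$Ke^{-r\Delta t}-S_0e^{-d\Delta t}+O(N^{-\alpha\gamma})=K-S_0-rKT/N+o(1/N).$$
Thus the capital $K-S_0$, which is needed at date 0, also covers all later dates. □

## 4 | NUMERICAL ANALYSIS

For $r\ge d$, Theorem 4 of Du et al. (2019) gives the bound
$$(K-S_0)^++\sqrt{S_0K}\,\big(e^{\sqrt{q^2/2+k^2}}-e^k\big).\tag{7}$$
Let $\zeta=|\ln(S_0/K)|/q$. Since $\tanh(\bar q/2)=\sqrt{1-e^{-q^2/4}}\le q/2$, the time value in (7) exceeds $U(\bar q)$ by a factor of at least
$$\big(\sqrt{2+\zeta^2}-\zeta\big)e^\zeta\ge\sqrt2.$$
This factor grows exponentially away from the money. Their other bound is (7) evaluated at the spot $S_0e^{-dT}$. Because $(K-S_0)^++U(\bar q)$ decreases in $S_0$, Theorem 7 improves on both.

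Their Figure 1 uses $S_0=100$, $T=0.25$, $r=0.06$, $d=0.04$, $N=10{,}000$, and $q=0.05005$. The two sides of the second inequality in (3) are about $1.1\times10^{-5}$ and $7.8\times10^{-7}$, so Theorem 2 applies.

**TABLE 1** The optimal bound in that example

| Strike | 90 | 95 | 100 | 105 | 110 |
|---|---|---|---|---|---|
| Du et al. (2019) | 1.08 | 1.82 | 3.60 | 6.97 | 11.30 |
| $P_N^*$ is at most | 0.29 | 0.88 | 2.51 | 5.97 | 10.40 |
| $P_N^*$ is at least | 0.28 | 0.87 | 2.50 | 5.95 | 10.37 |

*Note.* The last two rows are rounded outward. The upper values come from Theorem 7(i). The lower values come from (A7) under (Q) with 200 equal steps, except at $K=100$, where we use (2) with $m=1$ and $\delta_1=-q$.

Their Figure 2 has $r=0.02<d$. There the additional term in Corollary 5 is below $10^{-6}$ for all strikes from 90 to 110.

## 5 | CONCLUSIONS AND FUTURE WORK

For $r\ge d$ and under (3), formula (2) is the optimal robust bound for an American put, and the cushion strategy attains it. For the other parameters we have only two-sided estimates. Proposition 4 shows that an exact solution at zero rates must use trees with more branching than path models. The convergence rate of $P_N^*$ also remains open: both sides of Theorem 7(ii) have corrections of order $N^{-1/2}$, but their limits differ slightly.

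## APPENDIX

### Proof of Lemma 1

Put $\phi(t)=t$ under (Q) and $\phi(t)=\tanh t$ under (H). Then
$$\frac{\partial z_\eta}{\partial\eta}=-\frac{\phi(\eta)}{\phi(z_\eta)},\qquad\frac{\partial z_\eta}{\partial z}=\frac{\phi(z)}{\phi(z_\eta)}.$$
Under (Q) we consider only $z\le q/2\le1/4$. There (3) gives $\rho(w)\ge2z^4$ for all $0<w\le z$. We use the inequalities $t-\tanh t\le t^3/3$ and $t\le1.03\tanh t$ on $[0,1/4]$.

By induction in (4), $F_n$ and $C_n$ are continuous, and the corresponding money values are nonnegative, convex, and nonincreasing in $S$. Their supporting lines therefore have the form $Ae^{-x}-Be^x$ with $A,B\ge0$, and are nonincreasing. The choices $\eta=0$ and $\eta=-z$ give $C_n\ge F_{n-1}\ge g$ and $C_n\ge J$.

These functions need not be differentiable, so we work with smooth minorants. A *support* of $V$ at $(x,z)$ is a $C^1$ function $f$ that is at most $V$ near that point and equals $V$ at it. Let $\ell$ be the line tangent to $f(\cdot,z)$ at $x$. By convexity, $\ell\le V(\cdot,z)$ everywhere. Call $V$ *regular* if, at every point with $z>0$ and $V>g$, it has a support satisfying:

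- **(a)** $\ell(x+z\operatorname{sgn}x)\le g(x+z\operatorname{sgn}x)$, if $x\ne0$;
- **(b)** $\sinh z\cosh z\,f_z\ge f-f_x\tanh x$;
- **(c)** under (Q) only, either $\ell(\pm z)\le g(\pm z)$ for both signs, or $\sinh^2z\,f_z\ge(\tanh z+z^3)(f-g)$.

For $x>0$, condition (a) says that $\lambda:=-f_x/f\ge\coth z$. Direct substitution shows that $J=\tanh z\cosh x-\sinh x$ satisfies (a), (b), and the first alternative in (c).

The *reflection* $V(x,z)\mapsto V(-x,z)-2\sinh x$ fixes $g$ and $J$, preserves convexity and regularity, and commutes with the map $F_{n-1}\mapsto C_n$. By (a) and reflection, the right side of (b) is positive, so $f_z>0$. For regular $V$ we have $V_x\le-V\coth z$ at almost every $x>0$. Integrating and reflecting gives
$$V(x,z)\le g(x)+V(0,z)e^{-|x|\coth z}.\tag{A1}$$

We prove by induction that $F_n$ is regular and that $F_n(0,z)\le e^{-\rho(z)}\tanh z$. With (A1), this gives the last assertion of the lemma, and (5) is obtained along the way. The claim is trivial for $F_0$. Assume it for $F=F_{n-1}$, and write $C=C_n$ and $G(\eta)=F(x+\eta,z_\eta)$.

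**Step 1: where a line above $G$ can touch it.** Suppose a line $L\ge G$ on $[-z,z]$ touches $G$ at $\eta\in(0,z)$, with $y=x+\eta>0$ and $G(\eta)>0$. We claim that
$$x<0,\qquad\text{and under (Q) also}\quad\tanh y\le z^3/3+0.54\tanh\eta.\tag{A2}$$

Let $w=z_\eta$ and $\tau=\tanh\eta$. Take a support $f$ of $F$ at $(y,w)$ satisfying (a)–(c), and put $E=\sinh^2w\,f_z/f-\tanh w$. Conditions (a) and (b) give $\lambda\ge\coth w$ and $E\ge\tanh y$. The function $t\mapsto f(x+t,z_t)$ is tangent to $L$ at $\eta$. Since $L(z)\ge0$,
$$\lambda+\frac{\phi(\eta)}{\phi(w)}\,\frac{\tanh w+E}{\sinh^2w}=-\frac{L'(\eta)}{L(\eta)}\le\coth(z-\eta).\tag{A3}$$

Under (H) we have the identities
$$\sinh^2w+\tau^2=\frac{\sinh^2z}{\cosh^2\eta},\qquad\sinh^2w\,\coth(z-\eta)=\frac{\sinh z\cosh z}{\cosh^2\eta}+\tau.$$
So (A3) implies $\coth w\,(\sinh^2w+\tau E)\le\coth z\,(\sinh^2w+\tau^2)$. As $w<z$, this gives $E<\tau$. Hence $y<\eta$, that is, $x<0$.

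Under (Q), put $b=z-\eta$ and $\varepsilon=\eta/(z+w)$. Then $w-b=\eta(1-\varepsilon)$ and $w(w-b)/b=\eta(1+\varepsilon)$. The derivative of $\ln(\sinh t/t)$ is at most $t/3$, so (A3) gives
$$\tanh w+E\le\frac w\eta\,\frac{\sinh w\,\sinh(w-b)}{\sinh b}\le w(1+\varepsilon)e^{w\eta(1-\varepsilon)/3}\le w+\frac\eta2+0.37w^2\eta.$$
The last step uses $w\varepsilon\le\eta/2$ and $e^t\le1+1.1t$ for $0\le t\le1/96$. Therefore $E\le w^3/3+0.54\tau$, which proves the second part of (A2).

If $x\ge0$, then $E\ge\tau$, and hence $E<w^3$. The first alternative in (c) must then hold, so $\ell(w)\le0$. This forces $y<w$ and $\lambda\ge\coth(w-y)>\coth(z-\eta)$, contradicting (A3).

**Step 2: proof of (5).** By reflection, we may assume $x\ge0$ in Steps 2–4. By (A1) and $z_\eta=O(\sqrt{z-\eta})$, the ratio $G(\eta)/\sinh(z-\eta)$ tends to zero as $\eta\uparrow z$. It therefore has a maximum $A$ on $[-z,z)$. The line $L(\eta)=A\sinh(z-\eta)$ lies above $G$ on $[-z,z]$. Since $G(\pm z)=g(x\pm z)$, (4) gives $C(x,z)\le L(0)$.

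If $A=0$, then $G=0$ and $C(x,z)=0$, and nothing more is needed at this point. Assume $A>0$. By Step 1, the maximum is attained at some $\eta=-a$ with $0\le a\le z$. This choice in (4) yields
$$C(x,z)=L(0)=\frac{\sinh z}{\sinh(z+a)}F(x-a,z_a),\tag{A4}$$
which proves (5).

It remains to find a support of $C$ satisfying (a)–(c). If $C=J$ at the point, we use $J$. In Steps 3 and 4, assume $C>J$ at the point. Then $a<z$. Moreover, $F>g$ at $(x-a,z_a)$, since otherwise (A4) and the monotonicity of $\sinh(a-x)/\sinh(z+a)$ in $a$ would give $C\le J$. Write $w=z_a$.

**Step 3: the neighborhood of the strike.** We show that $x>0$ under (H) and that $\tanh x\ge z^3$ under (Q). In particular, $C(0,z)=J(0,z)=\tanh z$. Whenever $a>x$, Step 1 applies after reflection, with $\eta=a$ and $y=a-x$.

Under (H), suppose $x=0$. Step 1 excludes $a>0$, while $a=0$ gives $C(0,z)=F(0,z)\le J(0,z)$. This is a contradiction.

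Under (Q), suppose $\tanh x<z^3$, so that $x\le1.03z^3$. Either $a\le x$, or (A2) gives
$$\tanh a-\tanh x\le\tanh(a-x)\le z^3/3+0.54\tanh a.$$
In both cases $a\le3z^3$. Hence $w\ge0.98z$ and $a\coth w\le0.2$.

Apply (A1) with $F(0,w)\le e^{-2z^4}\tanh w$. If $a>x$, also use $\sinh t\le\tanh w\,\sinh(t\coth w)$ for $t=a-x$. We obtain
$$F(x-a,w)\le\tanh w\;e^{(a-x)\coth w}\big[1-(1-e^{-2z^4})e^{-0.4}\big]\le\tanh w\;e^{(a-x)\coth w-1.3z^4}.$$
By (A4), $\ln C\le\ln\tanh z-x\coth z+\Psi(a)-1.3z^4$, where
$$\Psi(a)=\ln\frac{\sinh z\,\tanh z_a}{\sinh(z+a)\tanh z}+a\coth z_a.$$
Since $t/\sinh t$ decreases,
$$\coth w-\coth(z+a)=\int_w^{z+a}\frac{\mathrm dt}{\sinh^2t}\le\frac{w-z+a}{\sinh^2w}.$$
It follows that
$$\Psi'(a)=\coth w-\coth(z+a)-\frac{a(\tanh w-a)}{w\sinh^2w}\le\frac{a(w-\tanh w)+z(z-w)}{w\sinh^2w}\le\frac a3+\frac{0.54a^2}{z^3}.$$
This holds on all of $[0,3z^3]$, and $\Psi(0)=0$. Hence $\Psi(a)\le6.36z^6\le0.4z^4$, and
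$$\ln C\le\ln\tanh z-x\coth z-0.9z^4.$$
On the other hand, Taylor's formula gives
$$\ln J\ge\ln\tanh z-x\coth z-\frac{x^2}{2(z-x)^2}\ge\ln\tanh z-x\coth z-0.7z^4.$$
This contradicts $C>J$.

**Step 4: $C$ is regular.** If $a=0$, the support of $F$ at $(x,z)$ also serves for $C$. If $a>0$, take a support $f$ of $F$ at $(x-a,w)$ satisfying (a)–(c). With $a$ held fixed,
$$\hat f(x,z)=\frac{\sinh z}{\sinh(z+a)}f(x-a,z_a)$$
is a support of $C$, with the same value of $\lambda=-f_x/f$. Tangency to $L$ at $-a$ gives
$$\chi:=\lambda-\coth(z+a)=\frac{\phi(a)f_z}{\phi(w)f}>0.$$
Put $h(t)=\phi(t)\sinh t\cosh t$. Differentiation gives
$$\Gamma:=\sinh z\cosh z\,\frac{\hat f_z}{\hat f}=\frac{\cosh z\sinh a}{\sinh(z+a)}+\frac{h(z)}{\phi(a)}\chi.\tag{A5}$$

We have $h(z)\ge h(w)\cosh^2a+h(a)$. Under (H) this is an identity. Under (Q), the series $h(t)=t^2+\frac23t^4+\cdots$ has positive coefficients, so
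$$h(z)-h(w)-h(a)\ge\tfrac43a^2w^2\ge a^2w^2e^{2z^2/3}\ge h(w)\sinh^2a.$$
Condition (b) for $f$ reads $h(w)\chi/\phi(a)\ge1+\lambda\tanh(x-a)$. Consequently,
$$\begin{aligned}\Gamma&\ge\frac{\cosh z\sinh a}{\sinh(z+a)}+\cosh^2a\,[1+\lambda\tanh(x-a)]+\chi\sinh a\cosh a\\&=1+\lambda\frac{\cosh a\sinh x}{\cosh(x-a)}\ \ge\ 1+\lambda\tanh x.\end{aligned}$$
This is (b) for $\hat f$.

Suppose (a) fails, so that $\lambda<\coth z$. Using this and $\phi(a)\ge\tanh a$ in (A5) gives
$$\Gamma<1+\frac{\phi(z)-\tanh z}{\tanh z+\tanh a}.$$
But $\lambda>\coth(z+a)\ge1/(\tanh z+\tanh a)$. So (b) yields $\tanh x<\phi(z)-\tanh z$, contrary to Step 3. Thus (a) holds.

Finally, under (Q), conditions (a) and (b) and Step 3 give $\Gamma\tanh z\ge\tanh z+\tanh x\ge\tanh z+z^3$. This is (c).

**Step 5: $F_n$ is regular.** Applying (A1) to $C$ gives $F_n(0,z)\le e^{-\rho(z)}\tanh z$. Suppose $F_n(x,z)>g(x)$, and put $y=x+\mu$. Then
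$$0<F_n(x,z)-g(x)\le\beta[C(y,z)-g(y)].$$
Take a support $f$ of $C$ at $(y,z)$ satisfying (a)–(c), choosing $f=J$ if $y=0$, and let $\ell$ be its tangent line. Then $\beta f(\cdot+\mu,\cdot)$ is a support of $F_n$. It satisfies (b) because $f_x\le0$ and $x\le y$. It satisfies (c) by the last display and the monotonicity of $\ell$.

If $x$ and $y$ have the same sign, (a) follows from $\beta g(\cdot+\mu)\le g$. The remaining case is $x<0\le y$. If $y>0$, then $\ell(y)\ge J(y,z)$ and $\ell(0)\le C(0,z)=J(0,z)$, so $\ell\le J(\cdot,z)$ on the negative axis. This also holds if $y=0$. Hence
$$\beta\ell(y-z)\le\beta\ell(-z)\le2\sinh z\le g(x-z),$$
which is (a). The induction is complete. □

### Proof of Lemma 6

Use rule (H). Write $c=\coth z$, $\rho=\rho(z)$, $\omega=\omega(z)$, and $w=z_a$ for $0\le a<z$. From $\tanh^2w=(\sinh^2z-\sinh^2a)/\cosh^2z$ we obtain
$$\coth w=c\Big(1-\frac{\sinh^2a}{\sinh^2z}\Big)^{-1/2}\ge c+\frac{\omega a^2}2$$
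and
$$-\ln\frac{\sinh z\,\tanh w}{\sinh(z+a)\tanh z}=\int_0^a\frac{\sinh z\cosh z}{\sinh^2z-\sinh^2t}\,\mathrm dt\ge ca+\frac{\omega a^3}3.$$
Therefore, for $y\ge a$,
$$\frac{\sinh z}{\sinh(z+a)}\tanh w\;e^{-(y-a)\coth w}=\tanh z\;e^{-yc-\Lambda},\qquad\Lambda\ge\frac\omega2a^2\Big(y-\frac a3\Big).\tag{A6}$$
As $a\to0$, $\Lambda$ equals this lower bound times $1+O(a^2)$, uniformly in $y\ge a$ and locally uniformly in $z>0$.

**Part i.** We use induction on $n$, the case $n=0$ being trivial. Put $y=x+\mu$. We may assume $C_n(y,z)>0$. Take $a$ from (A4) at the point $(y,z)$.

Suppose first that $t=a-y>0$. Put $\theta=\tanh z_y$ and $\nu=\sinh y\cosh y/\cosh^2z$. Lemma 1 and $\sinh(t\coth z_a)\ge\coth z_a\sinh t$ give
$$F_{n-1}(-t,z_a)\le\sinh t+\sqrt{\sinh^2t+\tanh^2z_a},$$
and this also holds when $a=z$. The radicand satisfies
$$\sinh^2t+\tanh^2z_a=\cosh^2t-\frac{\cosh^2(y+t)}{\cosh^2z}\le\theta^2\cosh^2t-2\nu\sinh t\cosh t.$$
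Since $\theta\coth(z+y)=(\tanh z-\nu)/\theta\ge1-\nu/\theta$, it follows that
$$F_{n-1}(-t,z_a)\le\theta\cosh t+\Big(1-\frac\nu\theta\Big)\sinh t\le\theta\,\frac{\sinh(z+a)}{\sinh(z+y)}.$$
So $C_n(y,z)$ is at most the left side of (A6) with $a$ replaced by $y$.

If instead $a\le y$, apply the induction hypothesis in (A4), noting that $\rho$ and $\omega$ are nonincreasing in the budget. In either case, for some $a\in[0,y]$,
$$-\ln\frac{F_n(x,z)}{\tanh z\;e^{-xc}}\ge\rho+\frac\omega2a^2\Big(y-\frac a3\Big)+\int_0^{y-a}\sqrt{2\rho\omega s}\,\mathrm ds.$$
The first two terms sum to at least $a\sqrt{2\rho\omega(y-a/2)}$. By concavity of the square root, this is at least $\int_{y-a}^y\sqrt{2\rho\omega s}\,\mathrm ds$. Since $y\ge x$, part (i) follows.

**Part ii.** Take steps $a_1,\dots,a_m\ge0$ with sum $|y|$, all in the direction $-\operatorname{sgn}y$. Let $z^{(0)}=q/2,\dots,z^{(m)}>0$ be the successive budgets. Balance each step by the opposite jump that exhausts the budget, and finish with a move of $\pm z^{(m)}$. Under either budget rule, all paths of this tree are admissible, by the inequality for $\cosh$ in the proof of Theorem 3. Exercise at date $m+1$ is worth
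$$\sqrt{S_0K}\,\beta^{m+1}\Big[g(y)+\tanh z^{(m)}\prod_{i=1}^m\frac{\sinh z^{(i-1)}}{\sinh(z^{(i-1)}+a_i)}\Big].\tag{A7}$$
Indeed, for $y\ge0$ only one path pays, and the case $y<0$ follows by put–call parity.

Use (H), and take $y_i=|y|(1-i/m)^{2/3}$ and $a_i=y_{i-1}-y_i$. Then
$$\sum a_i^2=O(y^2/m)\to0,\qquad\sum a_i^2y_{i-1}=\big(\tfrac49+o(1)\big)\frac{|y|^3}m.$$
In particular, all the budgets tend to $q/2$ uniformly. Telescoping (A6) shows that the second term in the bracket of (A7) equals $\tanh z\,\exp(-|y|c-\sum\Lambda_i)$, where $\sum\Lambda_i\le(\frac29+o(1))\,\omega|y|^3/m$. □
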